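# Tight bounds on the number of centers needed by greedy selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a weighted data set, forward greedy selection repeatedly adds the point that most reduces the $k$-median cost, that is, the 1-Wasserstein distance between the data and the reweighed selection. After $k$ steps it can be arbitrarily worse than the best $k$ points. We determine, up to a constant factor, how many steps it needs to catch up.

If the optimal centers have doubling dimension $d$, then $O(k\log(2+d)+k\log(1/\varepsilon))$ steps give a $(1+\varepsilon)$-approximation. In particular, $O(k\log\log k)$ steps give a 2-approximation in every metric space, whatever the size and spread of the data. Both step counts are tight for constant $\varepsilon$, already in Euclidean space. For the $k$-means cost the answer is $\Theta(k^2)$, and the lower bound holds in $\mathbb R^3$.

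As an application, greedy $L^1$ quantization in $\mathbb R^d$ comes within a factor 2 of the optimal quantizer, using $O(\log(2+d))$ times as many points, for every distribution with a finite mean.

## 1 Introduction

Many learning pipelines replace a large data set by a small weighted subset. For example, suppose we have a million images and can afford to label or train on only a few thousand. A standard approach picks images one at a time, always taking the one that most reduces the average distance from an image to its nearest pick. Each pick is then weighed by the fraction of images it represents. This is forward greedy selection (Algorithm 1).

The usual justification is submodularity: after $k$ steps the *decrease* in cost is at least $1-1/e$ times the best possible decrease. This says little about the cost that *remains*, which is what measures the quality of the subset. To bring that cost within $1+\varepsilon$ of the optimum for $k$ points, the submodular analysis needs $k\ln(\alpha/\varepsilon)$ steps, where $\alpha$ is the ratio of the initial cost to the optimum. The ratio $\alpha$ is unbounded, and it is largest when the data are well clustered. This leaves open whether some number of steps depending only on $k$ suffices, and if so, how many. In this paper we settle that question. In particular:

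- Theorem 3.1 shows that for $k$-median, $\alpha$ can be replaced by the doubling dimension of the $k$ optimal centers, which is at most $\log_2 k$.
- Theorem 3.2 gives a matching lower bound in Euclidean space. With fewer steps, no finite approximation ratio is possible.
- Theorem 3.3 shows that for $k$-means the answer is $\Theta(k^2)$, both in general metric spaces and in three dimensions.

*Organization:* Section 2 reviews earlier work. Section 3 states the problem and the algorithm, and explains the results. Section 4 applies them to coresets and quantization. The supplement contains the formal statements and all proofs.

## 2 Related work

Forward greedy selection appears under several names. It is the greedy heuristic for facility location [5], the BUILD phase of PAM [12], and forward selection in scenario reduction [6]. In machine learning it is used for exemplar-based clustering [8] and for choosing training coresets [15]. Its analysis through submodularity goes back to Cornuéjols, Fisher and Nemhauser [5], Nemhauser, Wolsey and Fisher [16], and Wolsey [18].

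With exactly $k$ centers the algorithm is known to be poor. Chrobak, Kenyon and Young [4] note that its ratio on $n$ points is $\Omega(n)$. Rujeerapaiboon, Schindler, Kuhn and Wiesemann [17] show that it has no constant ratio for Wasserstein scenario reduction.

The closest work to ours is that of Hsu and Telgarsky [11], who study the same algorithm with more than $k$ centers, for both $k$-median and $k$-means. Their count of $O(k\log(1/\varepsilon))$ steps applies once a constant-factor solution is in hand. From an initial ratio $\alpha$, the analysis pays a further $k\log\alpha$ steps. Our lower bounds show that the warm start cannot be dropped for free, and our upper bounds give its exact price.

Other algorithms have good guarantees of this kind. Adaptive sampling reaches a constant factor with $O(k)$ centers [1], and Mettu and Plaxton [14] compute an ordering whose every prefix is a constant-factor solution. Without the triangle inequality, Young [19] obtains a factor $1+\varepsilon$ with $k\ln(n+n/\varepsilon)$ centers. Our subject is the unmodified greedy rule.

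In quantization theory, Brancolini, Buttazzo, Santambrogio and Stepanov [3], Luschgy and Pagès [13], and El Nmeir, Luschgy and Pagès [7] prove that greedy sequences in $\mathbb R^d$ attain the rate $m^{-1/d}$ under regularity or moment conditions. For the $L^1$ error, we compare greedy directly with the optimal quantizer of the given distribution, at every size.

Two ingredients of our proofs have precedents. The linear bound on the number of scales at which a finite metric space branches is the principle behind compressed net-trees [10]. Light points that mislead a greedy rule also drive the lower bounds for greedy $k$-means++ [2, 9].

## 3 Problem statement and overview of results

Let $(X,\rho)$ be a metric space, $P$ a probability distribution on $X$, and $S\subseteq X$ a set of candidate centers. The main example is a finite weighted data set whose points are the candidates. For $p\in\{1,2\}$ and a finite nonempty $G\subseteq S$, put
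$$\operatorname{cost}(G)=\int\rho(x,G)^p\,dP(x).$$
This is the $k$-median cost for $p=1$ and the $k$-means cost for $p=2$. Write $\mathrm{OPT}_k$ for its infimum over sets of at most $k$ candidates.

Let $P_G$ be the distribution obtained by moving each point to a nearest member of $G$. Then $\operatorname{cost}(G)=W_p(P,P_G)^p$, and no distribution supported on $G$ is closer to $P$.

### 3.1 A small example

Put equal masses at the vertices of an equilateral triangle with circumradius 1, and a negligible mass at its center. The center has total distance $3$ to the vertices, while a vertex has total distance $2\sqrt3>3$. So the greedy rule takes the center first. After three steps one vertex is still unserved, although $\mathrm{OPT}_3$ is negligible.

A fourth step repairs the mistake. The question is how often the repairs can themselves be misled.

### 3.2 Selection algorithm

> **Algorithm 1: Forward greedy selection**
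>
> **Input:** a distribution $P$, candidates $S$, and a size $m$.
>
> 1. Set $G_0=\emptyset$.
> 2. For $t=0,\dots,m-1$, choose $c_t\in S$ minimizing $\operatorname{cost}(G_t\cup\{c_t\})$, and set $G_{t+1}=G_t\cup\{c_t\}$.
>
> **Output:** $G_m$, with the weights $P_{G_m}$.

All our results hold for every way of breaking ties. If $S$ is infinite, we assume that the minima are attained.

### 3.3 Theoretical results

#### 3.3.1 Small coverings make greedy fast

A set has *doubling dimension* at most $d$ if each of its subsets can be split into at most $2^d$ parts of at most half that subset's diameter. A set of $k$ points has doubling dimension at most $\log_2k$. A subset of a $d$-dimensional normed space has doubling dimension $O(d)$.

**Theorem 3.1** (see Theorem B.1). *For $k$-median, if the optimal centers have doubling dimension $d$, then Algorithm 1 reaches cost $(1+\varepsilon)\mathrm{OPT}_k$ within $O(k\log(2+d)+k\log(1/\varepsilon))$ steps.*

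The proof rests on a structural lemma. All but $O(k)$ steps mainly serve one tight group of optimal centers, and fewer than $2k$ such groups ever occur. Say the group is at distance $R$ from the selected points and at distance $\Delta$ from the other optimal centers. If greedy misses the group by enough to have to return to it, then a comparable mass of distant points must have pulled the choice away.

This has two consequences. First, the distant mass has a small covering, so greedy would rather serve a piece of it directly unless $\Delta/R\le2^{O(d+1)}$. Second, distant points cannot pull many choices far, because the later of those choices would then have been attractive earlier. As a result, most steps raise $\Delta/R$ to the power $3/2$. This leaves $O(\log(2+d))$ steps per group.

#### 3.3.2 The dependence on dimension is necessary

**Theorem 3.2** (see Theorem B.2). *For $k$-median in Euclidean $\mathbb R^d$, Algorithm 1 needs $\Omega(k\log(2+\min\{d,\log k\}))$ steps to guarantee any finite approximation ratio.*

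So the number of steps needed for a constant factor is
$$\Theta\big(k\log(2+\min\{d,\log k\})\big),$$
both in $\mathbb R^d$ and in spaces of doubling dimension $d$. Over all metric spaces it is $\Theta(k\log\log k)$.

#### 3.3.3 Squared distances

With squared distances, missing a cluster by $r$ costs order $r^2$, while the benefit to a distant point is of order $r$. A single light point can therefore mislead many steps, and small coverings no longer help.

**Theorem 3.3** (see Theorem B.3). *For $k$-means, $O(k^2+k\log(1/\varepsilon))$ steps give a $(1+\varepsilon)$-approximation in every metric space. In $\mathbb R^3$, $\Omega(k^2)$ steps are needed to guarantee any finite ratio.*

Both lower bounds use the data points as candidates and have very uneven weights. We have not optimized the constants in the upper bounds, and they are large.

## 4 Example application: coresets and quantization

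Take $p=1$. If $f$ is a 1-Lipschitz map into a normed space, such as a suitably scaled loss or gradient, then $\|\mathbb E_Pf-\mathbb E_{P_G}f\|\le\operatorname{cost}(G)$. This motivates running Algorithm 1 until the cost falls below a tolerance [15]. The submodular cover bound on the resulting size grows with the initial cost. Theorem B.1 removes that dependence.

**Corollary 4.1.** *Suppose some distribution on $k$ candidates is within $W_1$-distance $\delta$ of $P$, and the candidates have doubling dimension $d\le\infty$. Then Algorithm 1 reaches distance $2\delta$ within $O(k\log(2+\min\{d,\log k\}))$ steps.*

This follows by applying Theorem B.1 to the support of that distribution. Taking $S=\mathbb R^d$, and then the infimum over $k$-point sets, gives the following.

**Corollary 4.2.** *There is an absolute constant $C$ such that, for every norm on $\mathbb R^d$, every $P$ with a finite mean and every $k$, a greedy $L^1$ quantization sequence satisfies $\operatorname{cost}(G_m)\le2\,\mathrm{OPT}_k$ for all $m\ge Ck\log(2+d)$.*

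Thus greedy inherits any polynomial rate of decay of the optimal error. This includes singular distributions, where the rate can be faster than $m^{-1/d}$, and heavy-tailed ones, where it can be slower.

## A Supplement

Section B gives the precise theorems, followed by the definitions and lemmas behind the upper bounds. Section C proves them.

## B Formal setup and theorem statements

### B.1 Main theorems

Throughout, $P$ is a Borel probability measure with a finite $p$-th moment, and all integrals are with respect to $P$. The constants $C,c>0$ are absolute, and $\varepsilon\in(0,1]$.

**Theorem B.1.** *Let $p=1$, and let $O\subseteq S$ be any set of $k$ points with doubling dimension at most $d$. Then $\operatorname{cost}(G_m)\le(1+\varepsilon)\operatorname{cost}(O)$ whenever*
$$m\ge Ck\log(2+d)+k\ln(1/\varepsilon).$$

**Theorem B.2.** *Let $p=1$. For all $k\ge2$, $d\ge1$ and $\alpha\ge1$, there is a distribution with finite support $S$ in Euclidean $\mathbb R^d$ on which every run of Algorithm 1 has $\operatorname{cost}(G_m)>\alpha\,\mathrm{OPT}_k$ for all*
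$$1\le m\le ck\log(2+\min\{d,\log k\}).$$

**Theorem B.3.** *Let $p=2$.*

1. *For any set $O\subseteq S$ of $k$ points, $\operatorname{cost}(G_m)\le(1+\varepsilon)\operatorname{cost}(O)$ whenever $m\ge Ck^2+k\ln(1/\varepsilon)$.*
2. *For all $k\ge2$ and $\alpha\ge1$, there is a distribution with finite support $S$ in Euclidean $\mathbb R^3$ on which every run has $\operatorname{cost}(G_m)>\alpha\,\mathrm{OPT}_k$ for all $1\le m\le ck^2$.*

### B.2 Classifying points and steps

Fix $O$. Let $o(x)$ be a nearest member of $O$ to $x$, with ties broken in a fixed order, and let $a(x)=\rho(x,O)$. For $t\ge1$ define
$$D_t(x)=\rho(x,G_t),\qquad \gamma_t=D_t^p-D_{t+1}^p,\qquad \operatorname{gain}_t(z)=\int\big(D_t(x)^p-\rho(x,z)^p\big)_+ .$$
The gain of step $t$ is $g_t=\int\gamma_t=\max_{z\in S}\operatorname{gain}_t(z)$. It is nonincreasing in $t$.

Put $\theta=\operatorname{cost}(O)/k$, and fix any $T$ with $g_T>\theta$. Our task is to bound $T$. In the upper bounds, "step" means one of $1,\dots,T$.

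At time $t$, a point $x$ is:

- *settled* if $D_t(o(x))\le100\,a(x)$;
- *crowded* if it is not settled and some $o'\in O$ satisfies $D_t(o(x))/100\le\rho(o(x),o')\le4D_t(o(x))$;
- *isolated* otherwise.

A settled point stays settled. Let $E_t$ be the set of settled points and $K_t$ the set of crowded points. Put
$$\nu_t=\int_{E_t}\gamma_t+36\int_{E_{t+1}\setminus E_t}a^p .$$
Call step $t$ *ordinary* if $\nu_t\le\theta/20$ and $\int_{K_t}\gamma_t\le g_t/20$. At an ordinary step, isolated points contribute at least $0.9g_t$ to the gain.

For $q\in\mathbb Z$, *epoch $q$* is the interval of steps with $2^{q-1}<g_t\le2^q$. Let $s_q(x)$ be the value of $D_t(x)$ at the first step of epoch $q$ at which $x$ is crowded. If there is no such step, let $s_q(x)=0$.

**Lemma B.4.** *We have $\sum_q2^{-q}\int s_q^p\le260k$. Moreover, all but $O(k)$ steps are ordinary.*

The next lemma gives extra weight to gains that are small compared with the distance of the point receiving them.

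**Lemma B.5.** *Let $p=1$ and $\Phi_t=g_t^{-1}\int_{K_t}\gamma_t^{2/3}D_t^{1/3}$. Then $\sum_{t\le T}\Phi_t=O(k^{2/3}T^{1/3})$.*

### B.3 Structure of ordinary steps

Let $t$ be ordinary. Among the centers $o(x)$ of isolated points with $\gamma_t(x)>0$, let $o$ maximize $D_t$. Define
$$R=D_t(o)>0,\qquad r=\rho(o,c_t),\qquad \Gamma=\{o'\in O:\rho(o,o')<R/100\},\qquad \Delta=\rho(\Gamma,O\setminus\Gamma),$$
with $\Delta=\infty$ if $\Gamma=O$. We call $\Gamma$ the *group* of the step. Also define
$$U=\{x\notin E_t:o(x)\in\Gamma\},\qquad M=P(U),\qquad H=\{x\notin E_t\cup U:\gamma_t(x)>0\}.$$
The *successor* of $t$, if it exists, is the next ordinary step $t'$ with the same group. We write $R'$ for its value of $R$.

**Lemma B.6 (Structural lemma).**

1. *Fewer than $2k$ different groups occur.*
2. *Every ordinary step has $\Delta>3R$, $r<R/2$ and $0<g_t\le1.2MR^p$.*
3. *Every $x\in H$ is crowded. Writing $\ell=\rho(o,o(x))$, it satisfies*
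$$\ell\ge\max\{\Delta,4R\},\qquad D_t(o(x))\ge0.85\ell,\qquad a(x)\le\ell/80,\qquad 0.8\ell\le D_t(x)\le1.3\ell .$$
4. *If $t$ has a successor $t'$, then $0<R'\le1.02r$, $g_{t'}\le2Mr^p$, and*
$$\frac{Mr^p}{4}\le\int_H\min\big\{\gamma_t,\ (2p-1)\,r\,D_t^{p-1}\big\}.\tag{1}$$
*In particular, $H$ is nonempty and $\Delta<\infty$.*

## C Proofs and details

### C.1 Proof of Lemma B.4

Choose nested sets $N_j\subseteq O$, $j\in\mathbb Z$, as follows. For large $j$, $N_j$ is one fixed point. Going down, $N_j\supseteq N_{j+1}$ is a maximal subset with pairwise distances at least $2^j$. Every point of $O$ is then at distance less than $2^j$ from $N_j$.

Call $(y,j)$ *branching* if $y\in N_j$ has a partner $y'\in N_j\setminus\{y\}$ with $\rho(y,y')<2^{j+12}$. If $y\in N_{j+13}$, then its partner is not in $N_{j+13}$, and two such points $y$ cannot share a partner. So at most $2|N_j\setminus N_{j+13}|$ pairs branch at level $j$. Summing over $j$, there are at most $26k$ branching pairs.

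Let $B_{y,j}$ be the closed ball of radius $9\cdot2^j$ around $y$, and put $v_{y,j}=P(B_{y,j})(381\cdot2^j)^p$.

Suppose $x$ is crowded at a step $t$ of epoch $q$. Choose $j$ with $400\cdot2^j\le D_t(o(x))<800\cdot2^j$, and choose $y\in N_j$ within $2^j$ of $o(x)$. The center that makes $x$ crowded is at distance between $4\cdot2^j$ and $3200\cdot2^j$ from $o(x)$. Its nearest point in $N_j$ is therefore a partner of $y$, and $(y,j)$ is branching.

Since $a(x)<8\cdot2^j$, we have $x\in B_{y,j}$ and $D_t(x)\le808\cdot2^j$. Every point of $B_{y,j}$ has $D_t\ge390\cdot2^j$, so
$$v_{y,j}\le\operatorname{gain}_t(y)\le g_t\le2^q .$$
As $(808/381)^p\le5$, it follows that
$$\sum_q2^{-q}\int s_q^p\ \le\ 5\sum_{(y,j)\text{ branching}}\ \sum_{q:\,2^q\ge v_{y,j}}2^{-q}v_{y,j}\ \le\ 5\cdot26k\cdot2 .$$
This is the first claim.

Within epoch $q$, a point gains at most $s_q^p$ in total over the steps at which it is crowded. Hence $\sum_tg_t^{-1}\int_{K_t}\gamma_t\le520k$, and only $O(k)$ steps have $\int_{K_t}\gamma_t>g_t/20$.

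A settled point has $D_t\le101a$, so its gains from then on total at most $(101a)^p$. Hence $\sum_t\nu_t\le(101^2+36)k\theta$. Only $O(k)$ steps have $\nu_t>\theta/20$, and none do if $\theta=0$. ∎

### C.2 Proof of Lemma B.5

Let $t$ lie in epoch $q$, and let $t_0$ be the first step of that epoch. On the set $V_t=K_t\cap\{\gamma_t>0\}$, define $u_t=s_q-D_{t+1}$. On this set $D_t\le s_q$, so $u_t\ge\gamma_t>0$.

For $x\in V_t$ we have $D_{t+1}(x)=\rho(x,c_t)$ and $s_q(x)\le D_{t_0}(x)$. The point $c_t$ was already a candidate at time $t_0$, so
$$\int_{V_t}u_t\le\operatorname{gain}_{t_0}(c_t)\le g_{t_0}\le2g_t.\tag{2}$$

Also, on $V_t$,
$$\gamma_t/\sqrt{u_t}\le2\big(\sqrt{s_q-D_{t+1}}-\sqrt{s_q-D_t}\big).$$
For fixed $x$, the right sides sum to at most $2\sqrt{s_q(x)}$ over the epoch. By Lemma B.4,
$$\sum_t\frac1{g_t}\int_{V_t}\gamma_t\sqrt{s_q/u_t}\ \le\ \sum_q2^{1-q}\int2s_q\ \le\ 1040k.\tag{3}$$

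Finally, $\gamma_t^{2/3}D_t^{1/3}\le\big(\gamma_t\sqrt{s_q/u_t}\big)^{2/3}u_t^{1/3}$ on $V_t$. Hölder's inequality over pairs $(t,x)$, with (2) and (3), gives $\sum_t\Phi_t\le(1040k)^{2/3}(2T)^{1/3}$. ∎

### C.3 Proof of Lemma B.6

**Part 1.** Since $o$ is the center of an isolated point, every member of $O\setminus\Gamma$ is at distance more than $4R$ from $o$. Therefore
$$\operatorname{diam}\Gamma\le R/50,\qquad \Delta>3R.\tag{4}$$
If two groups $\Gamma_1,\Gamma_2$ intersected and neither contained the other, we would have
$$\Delta(\Gamma_2)\le\operatorname{diam}\Gamma_1<\Delta(\Gamma_1)\le\operatorname{diam}\Gamma_2<\Delta(\Gamma_2).$$
So the groups form a laminar family of nonempty subsets of $O$, which has at most $2k-1$ members.

**Part 2.** If $x$ is not settled and $\gamma_t(x)>0$, then
$$\rho(o(x),c_t)\le a(x)+D_t(x)\le1.02\,D_t(o(x)).\tag{5}$$
In particular $r\le1.02R$. If such an $x$ is isolated, the choice of $o$ gives $\rho(o,o(x))\le2.04R$, so $o(x)\in\Gamma$. Thus $U$ contains every isolated point that gains, and $\int_U\gamma_t\ge0.9g_t$.

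Every $x\in U$ has $\rho(x,o)\le1.01R/100+R/100\le0.03R$. Hence $0.97R\le D_t(x)\le1.03R$, and
$$0.94MR^p=(0.97^p-0.03^p)MR^p\le\operatorname{gain}_t(o)\le g_t\le\frac{1.03^p}{0.9}MR^p\le1.2MR^p .$$
If $r\ge R/2$, then
$$\int_U\gamma_t\le(1.03^p-0.47^p)MR^p\le0.84MR^p<0.9g_t,$$
a contradiction. So $r<R/2$.

**Part 3.** Let $x\in H$. It is neither settled nor, by Part 2, isolated. Since $o(x)\notin\Gamma$, we have $\ell\ge\max\{\Delta,4R\}$. Hence $D_t(o(x))\le\ell+R\le1.25\ell$, which gives $a(x)\le\ell/80$.

By (5), $\ell\le r+1.02D_t(o(x))$, and $r\le\ell/8$. So $D_t(o(x))\ge0.85\ell$. The bounds on $D_t(x)$ follow from $|D_t(x)-D_t(o(x))|\le a(x)$.

**Part 4.** Let $\tilde o$ be the center chosen at step $t'$. Since $o\in\Gamma$, we have $\rho(o,\tilde o)<R'/100$. So $R'\le\rho(\tilde o,c_t)\le r+R'/100$, and $R'\le1.02r$. Applying (4) at step $t'$ gives $\operatorname{diam}\Gamma\le r/8$. The set $U$ at step $t'$ is contained in the set $U$ at step $t$, so Part 2 gives
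$$\theta<g_{t'}\le1.2M(1.02r)^p\le2Mr^p .$$
Since $t$ is ordinary, $\nu_t\le\theta/20\le Mr^p/4$.

Now compare $c_t$ with $o$. Let
$$f(x)=\min\{D_t(x),\rho(x,o)\}^p-\min\{D_t(x),\rho(x,c_t)\}^p .$$
Then $\int f=g_t-\operatorname{gain}_t(o)\ge0$, and $f\le\gamma_t$ everywhere.

For $x\in U$, both $\rho(x,o)$ and $\rho(x,c_t)$ are below $D_t(x)$, so $f(x)=\rho(x,o)^p-\rho(x,c_t)^p$. There are two cases.

- If $\rho(x,o)\le r/4$, then $f(x)\le(r/4)^p-(3r/4)^p=-r^p/2$.
- Otherwise $a(x)\ge\rho(x,o)-r/8>r/8$, so $r\le8a(x)$ and $\rho(x,o)\le2a(x)$. Then $f(x)\le(2a(x))^p\le-r^p/2+36a(x)^p$. Moreover $D_{t+1}(o(x))\le9r/8\le9a(x)$, so $x\in E_{t+1}\setminus E_t$.

Outside $U\cup E_t\cup H$ we have $f\le\gamma_t=0$. Altogether,
$$0\le\int f\le-\frac{Mr^p}2+\nu_t+\int_Hf\le-\frac{Mr^p}4+\int_Hf .$$
For $x\in H$, both $\rho(x,c_t)$ and $r$ are at most $D_t(x)$. Therefore
$$f(x)\le(\rho(x,c_t)+r)^p-\rho(x,c_t)^p\le(2p-1)\,r\,D_t(x)^{p-1}.$$
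With $f\le\gamma_t$, this proves (1). ∎

### C.4 Proof of Theorem B.1

Let $p=1$, and consider an ordinary step that has a successor.

**The ratio $\Delta/R$ is bounded.** For $i\ge0$, the centers whose distance from $o$ lies in $[2^i\Delta,2^{i+1}\Delta)$ form a set of diameter at most $2^{i+2}\Delta$. Split it into at most $2^{3d}$ parts of diameter at most $2^{i-1}\Delta$.

Fix a part and a center $z$ in it. By Lemma B.6(3), selecting $z$ would give each $x\in H$ with $o(x)$ in that part a gain of at least
$$0.8\ell-\ell/80-\ell/2\ge\ell/4\ge2^i\Delta/4 .$$
Since $\operatorname{gain}_t(z)\le g_t$, these points have mass at most $4g_t/(2^i\Delta)$. Summing over the parts and over $i$ gives $P(H)\le2^{3d+3}g_t/\Delta$.

On the other hand, (1) gives $P(H)\ge M/4$. As $g_t\le1.2MR$, we obtain
$$\Delta/R\le2^{3d+6}.\tag{6}$$

**The ratio usually grows quickly.** On $H$ we have $D_t\ge0.8\Delta$ and $\min\{\gamma_t,r\}\le\gamma_t^{2/3}r^{1/3}$. By (1),
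$$\Phi_t\ge\frac{(0.8\Delta/r)^{1/3}\,Mr/4}{1.2MR}\ge\frac16\Big(\frac{r^2\Delta}{R^3}\Big)^{1/3}.$$
If $\Phi_t\le1/12$, then $r^2\le R^3/(8\Delta)$. Since $R'\le1.02r$, this yields
$$\Delta/R'\ge(\Delta/R)^{3/2}.\tag{7}$$

**Counting steps.** Along the ordinary steps of one group, $\Delta$ is fixed, and $\Delta/R$ exceeds 3 and increases. By (6) and (7), at most $1+\log_{3/2}(3d+6)$ of these steps have both a successor and $\Phi_t\le1/12$.

Fewer than $2k$ ordinary steps lack a successor. By Lemma B.4, $O(k)$ steps are not ordinary. By Lemma B.5, $O(k^{2/3}T^{1/3})$ steps have $\Phi_t>1/12$. Hence
$$T\le O(k\log(2+d))+O(k^{2/3}T^{1/3}),$$
which implies $T=O(k\log(2+d))$.

**From gains to cost.** We finish with the standard submodular estimate. For every $t\ge1$,
$$\operatorname{cost}(G_t)-\operatorname{cost}(O)\le\sum_{z\in O}\operatorname{gain}_t(z)\le kg_t.\tag{8}$$
We have shown that $g_t\le\theta$ for some $t=O(k\log(2+d))$. At that time the excess of $\operatorname{cost}(G_t)$ over $\operatorname{cost}(O)$ is at most $k\theta=\operatorname{cost}(O)$. By (8), each further step multiplies a positive excess by at most $1-1/k$. After $\lceil k\ln(1/\varepsilon)\rceil$ more steps the excess is at most $\varepsilon\operatorname{cost}(O)$. ∎

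### C.5 A reduction for the lower bounds

Scaling all weights changes nothing, so we do not normalize them. The next lemma lets us use candidates of weight zero and prescribe the first centers.

**Lemma C.1.** *Let $S$ be a finite metric space with nonnegative weights, let $\emptyset\ne Z\subseteq S$, and let $m\ge|Z|$. Suppose that $Z$ and the points of positive weight number at most $k$ in total. Suppose also that every greedy run started from $Z$ still has positive cost when it holds $m$ centers. Then for every $\alpha$ there are positive weights on $S$ for which every run of Algorithm 1 has $\operatorname{cost}(G_m)>\alpha\,\mathrm{OPT}_k$.*

*Proof.* Write $Z=\{z_1,\dots,z_b\}$, and add weight $W^{b+1-i}$ to $z_i$. Once $z_1,\dots,z_{i-1}$ are selected, choosing $z_i$ leaves cost $O(W^{b-i})$, and any other choice leaves $\Omega(W^{b+1-i})$. So for large $W$, every run begins with $Z$. The added weights then play no further role.

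Now give weight $\eta>0$ to each point whose weight is still zero. There are finitely many subsets of $S$, so for small $\eta$ every strict inequality between their costs is preserved. Every greedy run for the new weights is then a greedy run for the old ones. Thus $\operatorname{cost}(G_m)$ is bounded away from zero as $\eta\to0$, while $\mathrm{OPT}_k=O(\eta)$. ∎

Costs decrease along a run, so the conclusion also holds for all smaller $m$. Note too that on any $k$ distinct points, $\operatorname{cost}(G_{k-1})>0=\mathrm{OPT}_k$. After adjusting $c$, this covers the cases in which the claimed number of steps is $O(k)$.

### C.6 Proof of Theorem B.2

For each $L\ge5$ we build an instance in which greedy narrowly misses each of $n$ targets $L$ times.

**Parameters.** Put
$$\sigma^2=L+1,\qquad \Lambda^2=\tfrac54\sigma^4+1,\qquad B=L\lceil100\Lambda^2\rceil .$$
Let $r_0=1$, and for $1\le i\le L$ let $b_i=B/r_{i-1}$ and $r_i=b_i^{-3}$. Each $b_i$ is an integer multiple of $L$. For $0\le i\le L$,
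$$\sum_{l>i}b_lr_l\le Lr_i^2/B^2\le r_i/100.\tag{9}$$

Let $J=\prod_{i=1}^L\{0,\dots,b_i-1\}$ and $n=|J|$. Since $b_i=B^{(3^i-1)/2}$, we have $n\le B^{3^L}$. An *$i$-line* is a set of $b_i$ elements of $J$ that agree outside coordinate $i$.

We use $L+2$ mutually orthogonal subspaces:

- For each $i\le L$, one contains a unit vector $u_\lambda$ for each $i$-line $\lambda$.
- One contains $n$ further unit vectors $v_h$.
- One is $\mathbb R^{L+1}$, with basis $e_1,\dots,e_{L+1}$.

In the first $L+1$ subspaces, we choose the vectors to have pairwise inner products at most $1/4$. Random sign vectors achieve this in dimension $O(\log n)$, by Hoeffding's inequality. So the total dimension and $\log(2n+1)$ are both $O(4^L)$.

**Targets and decoys.** For $y\in\mathbb R^L$ with $\|y\|\le1/2$, put $\psi(y)=(y,\sqrt{1-\|y\|^2})\in\mathbb R^{L+1}$. Then
$$\|y-y'\|\le\|\psi(y)-\psi(y')\|\le2\|y-y'\| .$$
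The *site* $j\in J$ consists of $L+1$ points of the form $\sum_{\lambda\ni j}u_\lambda+\psi(y)$:

- The *target* $o_j$ has $y=(j_1r_1,\dots,j_Lr_L)$ and weight $w_j=2-\frac1L\sum_ij_i/b_i\in[1,2]$.
- For $1\le i\le L$, the *decoy* $z_{j,i}$ has $y=(j_1r_1,\dots,j_{i-1}r_{i-1},(j_i+1)r_i,0,\dots,0)$ and weight zero.

By (9), all these $y$ have norm at most $1/2$. Every site point has norm $\sigma$. Put $\delta_0(j)=\sigma\ge r_0$ and $\delta_i(j)=\|o_j-z_{j,i}\|$. Again by (9),
$$r_i\le\delta_i(j)\le3r_i\qquad(i\ge1).\tag{10}$$

**Helpers.** Each $i$-line $\lambda$ has $b_i/L$ *$i$-helpers*, located at $\frac{\sigma^2}2u_\lambda+e_i+\sigma^2v_h$. There are $n$ helpers in all, and each has its own $v_h$. The helpers of a line share a total weight of $20\Lambda$ equally. Every helper has norm $\Lambda$.

**Which points can gain.** Start the algorithm from the origin. Then every target is within $\sigma$ of a center, and every helper is within $\Lambda$.

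Two distinct indices share at most one line. So points of distinct sites have inner product at most $2+(L-1)/4\le\sigma^2/2$, and distance at least $\sigma$. Distinct helpers have inner product at most $\sigma^4/2+1\le\Lambda^2/2$, and distance at least $\Lambda$.

Consider a helper of an $i$-line $\lambda$, and a point of site $j$ with parameter $y$. If $j\notin\lambda$, their squared distance is at least $\Lambda^2+3\sigma^2/4-1>\Lambda^2$. If $j\in\lambda$, their distance is
$$\varphi(y_i),\qquad\text{where }\varphi(s)=\sqrt{\Lambda^2-2s}.$$
On $[0,1/2]$ we have $\varphi>\sigma$ and $1/\Lambda\le-\varphi'\le2/\Lambda$.

It follows that selecting a helper benefits only itself. Selecting a point of site $j$ benefits only $o_j$ and helpers of lines through $j$.

Define the *level* of an $i$-line as the largest $y_i$ among the selected points of its sites, or $0$ if there are none. Suppose no helper of the line has been selected. Then raising its level by $s$ gives its helpers a total gain between $20s$ and $40s$.

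**The run.** Say the algorithm is in *round $i$* if the selected set consists of:

- the origin and all decoys $z_{j,l}$ with $l<i$;
- some $l$-helpers with $l<i$;
- on each $i$-line, the decoys $z_{j,i}$ for an initial segment of the values of $j_i$.

Call $j$ *open* if $z_{j,i}$ is not selected. Suppose some index is open. We show that the next choice keeps this form.

For $l<i$, every $l$-line has its highest possible level $b_lr_l$, so its helpers gain nothing from site points. By (9), the $l$-helpers with $l>i$ gain at most $0.4r_i$ in total from any site point. They gain nothing from any $z_{j,i}$. We now compare the candidates.

1. If $j$ is open, then $z_{j,i}$ has gain at least $\delta_{i-1}(j)-\delta_i(j)\ge r_{i-1}/2$.
2. An $l$-helper with $l\ge i$ has gain at most $20\Lambda^2L/b_l\le r_{i-1}/5$. It is not chosen.
3. If $j$ is not open, a point of site $j$ does not raise the level of its $i$-line. Its gain is at most $6r_i+0.4r_i<r_{i-1}/2$. It is not chosen.
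4. If $j$ is open, any unselected point of its site other than $z_{j,i}$ has $y_i=j_ir_i$. Compared with $z_{j,i}$, it gains at most $6.4r_i$ more from $o_j$ and the later helpers, and at least $20r_i$ less from the $i$-helpers. It is not chosen.
5. Let $j,j'$ be open indices on one $i$-line, with $j'_i=j_i+1$. Then $w_j-w_{j'}=1/(Lb_i)$. The Lipschitz bound on $\psi$ gives $|\delta_{i-1}(j)-\delta_{i-1}(j')|\le2r_i$, and (10) gives $|\delta_i(j)-\delta_i(j')|\le2r_i$. Therefore
$$\operatorname{gain}(z_{j,i})-\operatorname{gain}(z_{j',i})\ge\frac{r_{i-1}}{2Lb_i}-8r_i-40r_i=\frac{B}{2Lb_i^2}-\frac{48}{b_i^3}>0 .$$
So $z_{j',i}$ is not chosen.

The next choice is thus an $l$-helper with $l<i$, or the decoy $z_{j,i}$ of the first open index on some $i$-line. Either keeps the form. When no index is open, round $i+1$ begins. Hence all $nL$ decoys are selected before any target.

**Conclusion.** Given $k$ and $d$, take the largest $L$ for which the construction fits in $\mathbb R^d$ and $2n+1\le k$. Then $L\ge\log_4\min\{d,\log k\}-O(1)$. If no $L\ge5$ qualifies, the claimed bound is $O(k)$ and the remark after Lemma C.1 applies.

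Otherwise take $b=\lfloor k/(2n+1)\rfloor$ translated copies, far apart, and let $Z$ consist of their origins. Once $Z$ is selected the copies do not interact, so the choices within each copy form a greedy run. The cost is therefore still positive with $bnL\ge kL/6$ centers. The origins, targets and helpers number at most $k$. Lemma C.1 completes the proof. ∎

### C.7 Proof of Theorem B.3

**Upper bound.** Let $p=2$ and fix a group $\Gamma$. Consider one of its ordinary steps $t$, with successor $t'$. Say that $t$ *retires* $z\in O$ if $z=o(x)$ for some $x\in H$ and $D_{t'}(z)<\rho(o,z)/2$.

Every $\tilde o\in\Gamma$ satisfies $\rho(\tilde o,z)\ge0.99\rho(o,z)$. So by Lemma B.6(3), a retired $z$ is never again the center of a point of $H$ at a step with group $\Gamma$. Hence at most $k$ steps of the group retire a center.

Suppose $t$ retires none. Let $x\in H$ have center $z$, and put $\ell=\rho(o,z)$. Then
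$$D_{t'}(x)^2-a(x)^2\ge(\ell/2-a(x))^2-a(x)^2\ge\ell^2/5 .$$
Since $\operatorname{gain}_{t'}(z)\le g_{t'}$, the points of $H$ with center $z$ have mass at most $5g_{t'}/\ell^2$. On them, $3rD_t\le4r\ell$. Summing over at most $k$ centers in (1) gives
$$\frac{Mr^2}4\le\frac{20k\,r\,g_{t'}}\Delta\le\frac{40kMr^3}\Delta .$$
Thus $\Delta/R\le80k$. But $\Delta/R>3$ always, and $R'\le0.51R$. So the group has only $O(\log(2k))$ such steps.

There are fewer than $2k$ groups, and $O(k)$ steps are not ordinary or lack a successor. Hence $T=O(k^2)$. Inequality (8) also holds for $p=2$, and the proof ends as in Section C.4.

**Lower bound.** We may assume $n=\lfloor k/3\rfloor\ge1$. Let $e_3=(0,0,1)$, and let $Y_i=4^{n+1-i}$ for $0\le i\le n$. The instance has three kinds of points.

- Targets $o_1,\dots,o_n$ are distinct points on the unit circle orthogonal to $e_3$. The weight of $o_j$ is $j^{-3}$.
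- Helpers are $h_i=Y_ie_3$, with weight $\mu_i$, for $1\le i\le n$.
- Decoys are $z_{j,i}=o_j+j\tau_i\big(o_j+\tfrac2{Y_i}e_3\big)$, with weight zero, for $1\le j\le n$ and $0\le i\le n$.

Choose the positive parameters in the order
$$\tau_0\gg\mu_1\gg\tau_1\gg\mu_2\gg\dots\gg\mu_n\gg\tau_n,$$
each sufficiently small in terms of $n$ and the earlier ones. Set $\mu_{n+1}=\tau_{n+1}=0$. In the rest of the proof, implied constants depend only on $n$.

Site $j$ consists of $o_j$ and its decoys. Start from $Z=\{z_{j,0}:j\le n\}$. Since $\tau_0$ is small, $o_j$ can gain only from points of its own site. Direct expansion gives
$$\|h_i-z_{j,l}\|^2=Y_i^2+1-2j\tau_l\Big(\frac{2Y_i}{Y_l}-1\Big)+j^2\tau_l^2\Big(1+\frac4{Y_l^2}\Big).\tag{11}$$
For $l<i$ this exceeds $Y_i^2+1$, and so does $\|h_i-h_l\|^2$.

We claim that for $i=1,\dots,n$ in turn, greedy selects $z_{1,i},\dots,z_{n,i}$ and then $h_i$. Suppose the claim holds until $z_{j,i}$ is due, and put $\beta=\tau_{i-1}^2(1+4/Y_{i-1}^2)$.

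Each target $o_{j'}$ with $j'\ge j$ currently costs $\beta/j'$. All other points together cost $O(\mu_i)$. So an unselected point of a site $j'\ge j$ has gain $\beta/j'\pm O(\mu_i)$, and every other candidate has gain $O(\mu_i)$. As $\mu_i\ll\beta$, the next choice lies in site $j$.

By (11), choosing $z_{j,i}$ leaves $h_i$ at squared distance at most
$$Y_i^2+1-2j\tau_i+O(\tau_i^2).$$
Any other choice in that site leaves it at squared distance at least
$$Y_i^2+1-2(j-1)\tau_i-O(\tau_{i+1}).$$
Under these two choices, the costs of $o_j$ and of the later helpers differ by $O(\tau_i^2+\mu_{i+1})$, and all remaining costs agree. So $z_{j,i}$ is better by at least $2\mu_i\tau_i-O(\tau_i^2+\mu_{i+1})>0$, and it is selected.

After $z_{n,i}$, choosing $h_i$ leaves total cost $O(\tau_i^2+\mu_{i+1})$. Any other choice leaves at least $\mu_i$, because every other point is at distance at least 1 from $h_i$. So $h_i$ is selected, which proves the claim.

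Hence no target is among the first $n^2+2n$ centers, and the cost is still positive. The targets, the helpers and $Z$ number $3n\le k$. Lemma C.1 completes the proof. ∎
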